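# The Price of a Random Gap in Adaptive Threshold Group Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In stochastic threshold group testing, a pool is negative if it holds at most $\ell$ defectives, positive if it holds at least $u$, and decided by a fair coin otherwise. We study how many tests the coin costs a fully adaptive algorithm. There are $K$ defectives among $n$ items, all parameters are known, $K\to\infty$, and $K=\mathcal O(n^\beta)$ with $\beta<1$. Let $\Delta=u-\ell-\ell\ln(u/\ell)$, which is of order $(u-\ell)^2/u$. If $u=o(K)$ and $\Delta\to\infty$, then $(1+o(1))\log_{5/4}\binom nK$ tests are necessary and sufficient for vanishing error. When the thresholds stay fixed as $n$ grows, the optimal rate is $\log_2(5/4)\,\big(1+(1+o(1))\frac{\ln\Delta}{\Delta}\big)$ bits per test as $\Delta\to\infty$. Non-adaptive designs exceed $\log_2(5/4)$ by at most $2e^{-\Delta/8}$. In the same order of limits, if $u-\ell\ge2$ is bounded and $u\to\infty$, the optimal rate is within $\mathrm{polylog}(u)/u$ of one bit, while non-adaptive designs lose $\Omega(1/\sqrt u)$. All results concern the number of tests, not running time.**

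## I. Introduction

Group testing locates $K$ defective items among $n$ by testing pools. In the stochastic threshold model, a test is reliable only if its pool holds at most $\ell$ or at least $u$ defectives. Reisizadeh, Abdalla and Pedarsani [1] remove the randomness in between by repeating each test $\Theta(\log n)$ times, and report a non-adaptive scheme with $\Theta(\sqrt uK\log^3n)$ tests. We ask how much of the cost of this randomness is unavoidable for any algorithm.

Near either threshold, a test behaves as a Z-channel of capacity
$$Z=\log_2(5/4)\approx0.322 .$$
However, a pool that is equally likely to lie below or above the gap, and never inside it, yields a full bit. An adaptive tester can build such pools, because earlier outcomes correlate the locations of the defectives. The question is how often it can do so.

### A. Our Contributions

Throughout, $K=\omega(1)$ and $K=\mathcal O(n^\beta)$ for a constant $\beta<1$.

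For *wide gaps*, meaning $u-\ell=\omega(\sqrt u)$ and $u=o(K)$, Theorem 1 shows that the optimal adaptive algorithm uses $1/Z+o(1)\approx3.106$ times the counting bound $\log_2\binom nK$. For thresholds that are fixed as $n\to\infty$, it also gives the next term. The optimal rate exceeds $Z$ by $(1+o(1))Z\ln\Delta/\Delta$ as $\Delta\to\infty$. The lower bound on tests reveals a random sample of the defectives. The matching algorithm makes many defectives cross the gap together on rare occasions.

For *narrow gaps*, again with thresholds fixed as $n\to\infty$, Theorem 2 shows that almost every test can be kept out of the gap. A few measurements determine the counts of many pools modulo a power of two. If $u-\ell$ grows slowly with $u$, the optimal rate is $1-u^{-1+o(1)}$, while non-adaptive rates are at most $1-\Omega(u^{-1/2})$.

### B. Related Work

Threshold tests are due to Damaschke [2], and the stochastic model to Chan et al. [3]. The latter use reference pools to obtain a two-stage algorithm with about $16e^2K\ln n$ tests. The general theorem of Cheng, Jaggi and Zhou [4] gives $\mathcal O(K\log n)$ non-adaptive tests here, so the order of growth is known. Their converse is for non-adaptive designs. The constant $\log_2(5/4)$ appears in Laarhoven's analysis of i.i.d. designs for the coin-flip model [5]. Recent sharp results [6]–[8] concern non-adaptive tests without a gap. For adaptive algorithms, the channel capacity converse [9] gives only the counting bound in this model, and we know of no stronger earlier bound.

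We borrow several ideas. Running channel codes on buckets and then correcting the errors follows Scarlett [10]. Our converse is in the spirit of dependence balance [11], [12]. Lemma 3 combines decoding through feedback, due to Cover and Leung [13], with Horstein's posterior splitting [14]. The narrow-gap algorithm uses an identity familiar from divisible codes [15]. Its analysis compares characteristic functions, as in work on pseudorandom generators [16].

### C. Notation

Information is measured in bits and $\log$ has base two. We write $h$ for binary entropy and $\mathrm{kl}(\cdot\|\cdot)$ for binary relative entropy. Let
$$\phi(x,\mu)=x\ln\frac x\mu-x+\mu=\int_x^\mu\frac{y-x}{y}\,dy .$$
This lies between $(x-\mu)^2/(2\max\{x,\mu\})$ and $(x-\mu)^2/(2\min\{x,\mu\})$. For a binomial or hypergeometric variable with mean $\mu$, the tail beyond $x$ has probability at most $e^{-\phi(x,\mu)}$ [17].

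## II. Problem Statement

The defective set $D$ is a uniformly random $K$-subset of $[n]$. A pool containing $S$ defectives returns
$$Y=\begin{cases}0,&S\le\ell\quad(\text{low}),\\1,&S\ge u\quad(\text{high}),\\\mathrm{Bern}(1/2),&\text{otherwise (gap)},\end{cases}\tag{1}$$
with a fresh coin for each test. We assume $d=u-\ell\ge2$ and put $\Delta=\phi(\ell,u)$, so that $\Delta=u$ when $\ell=0$. The integral formula gives
$$d^2/(2u)\le\Delta\le d^2/u\le d .\tag{2}$$

An algorithm knows $n,K,\ell,u$, may randomize, and makes at most $t$ tests. Each pool may depend on all earlier outcomes. The algorithm must output $D$ with probability tending to one. Let
$$\mathcal H=\log\binom nK=(1+o(1))K\log(n/K)=\Theta(K\log n).$$
For fixed $\ell,u$, let $C(\ell,u)$ be the supremum of $\liminf_n\mathcal H/t$ over such algorithms. Define $C_{\rm na}(\ell,u)$ likewise for non-adaptive algorithms. Our bounds hold for every sequence $K(n)$ in the stated regime.

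## III. Main Results

We first bound the information in one test. We then describe the algorithms, and state and prove the theorems in Section III-D.

Observe that $\mathrm{kl}(0\|\frac15)=\mathrm{kl}(\frac12\|\frac15)=Z$ and $\mathrm{kl}(1\|\frac15)=Z+2$. Hence, for every law of $S$ and $q=\Pr[Y=1]$,
$$\begin{aligned}I(S;Y)&=Z+2\Pr[S\ge u]-\mathrm{kl}(q\|\tfrac15)\\&=Z+2\Pr[S\le\ell]-\mathrm{kl}(q\|\tfrac45).\end{aligned}\tag{3}$$
The first lemma charges any excess over $Z$ to a small sample of the defectives.

**Lemma 1.** *As $\Delta\to\infty$, there are $\alpha=(1+o(1))\ln\Delta/\Delta$ and $\zeta=o(1)$, depending only on $\Delta$, with the following property. For every law of $S$, if $S'\sim\mathrm{Bin}(S,\alpha)$ is independent of $Y$ given $S$, then*
$$I(S;Y)\le Z+2/\Delta+(1+\zeta)I(S';Y).$$

*Proof:* Let $\eta=(\ln\Delta)^{-1/3}$. By convexity, $\ln\frac u{\ell+sd}\le\frac du\ln\frac1s$ for $0<s\le1$. With (2), this gives
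$$\phi(\ell+\eta d,u)=\Delta-\int_\ell^{\ell+\eta d}\ln\frac uy\,dy\ \ge\ \Big(1-2\eta\ln\frac e\eta\Big)\Delta=:\Delta'.$$
For $w=(1-\eta)d$ we also have
$$\phi(u-\eta d,\ell)=\int_0^w\frac{w-v}{\ell+v}\,dv\ge\int_0^w\frac{v}{\ell+v}\,dv\ge\phi(\ell+\eta d,u).$$
Set $\alpha=\ln\Delta/\Delta'$ and $\delta=e^{-\alpha\eta^2\Delta/2}=o(1)$.

Suppose $q\ge1/2$, and let $E$ be the indicator of $S'\le\alpha(\ell+\eta d)$. By the tail bound, a high count gives $E=1$ with probability at most $1/\Delta$. A low count gives $E=0$ with probability at most $\delta$.

Put $p=\Pr[E=1]$ and $q_1=\Pr[Y=1\mid E=1]$. Then $\Pr[S\le\ell,E=0]\le2\delta p$. We apply the first line of (3) given $E=1$ and the second given $E=0$:
$$\begin{aligned}I(S;Y)&=I(E;Y)+I(S;Y\mid E)\\&\le I(E;Y)+Z+2/\Delta+4\delta p-p\,\mathrm{kl}(q_1\|\tfrac15).\end{aligned}$$
Pinsker's inequality gives $\mathrm{kl}(q_1\|\frac15)+\mathrm{kl}(q_1\|q)\ge(q-\frac15)^2\log e\ge\frac18$. Since $I(E;Y)\ge p\,\mathrm{kl}(q_1\|q)$, it follows that
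$$4\delta p\le32\delta\big(p\,\mathrm{kl}(q_1\|\tfrac15)+I(E;Y)\big).$$
As $I(E;Y)\le I(S';Y)$, the claim holds with $\zeta=32\delta\le1$.

If $q<1/2$, let $E$ indicate $S'\ge\alpha(u-\eta d)$ and exchange the roles of low and high. ■

### A. Buckets as Senders

Our algorithms are codes for the following *team channel*. A fixed number of senders each hold a message. In each use, every sender inputs a bit and the receiver chooses an *offset* in $\{0,\dots,u\}$. The output is (1), with $S$ equal to the offset plus the sum of the inputs. All parties see past outputs and share public randomness.

A sum rate $R$ is achievable if $T$ uses can carry $(R-o(1))T$ message bits in total, with error vanishing uniformly over the messages as $T\to\infty$. Let $C^*(\ell,u)$ be the supremum of these rates over all numbers of senders. By running all cyclic shifts of the senders' roles, we may take the messages to have equal lengths.

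**Lemma 2.** *For fixed thresholds, $C\ge C^*-\mathcal O(1/u)$, with a constant depending only on $\beta$. If instead $u\to\infty$ with $n$ and $u=o(K)$, then $(1+o(1))\mathcal H/Z$ tests suffice.*

*Proof:* Take a team code with $N$ senders and sum rate $R$. The algorithm has four steps.

*References.* The product of two repetitions of a test decides whether $S\ge u$ with error at most $1/4$. With such queries, noisy binary search on $[n]$ needs $\mathcal O(\log n)$ tests for error $n^{-2}$ [18]. Find the longest prefix of $[n]$ containing exactly $u-1$ defectives. By adding this prefix to later pools, find $u$ individual defectives by further searches. These *references* supply every offset and are set aside. The cost is $\mathcal O(u\log n)=o(\mathcal H)$.

*Isolation.* Let $L=\lceil(\log n)^{1/3}\rceil$. Split the other items randomly into $LK$ buckets of nearly equal size. Test each bucket $L$ times with $u-1$ references, and keep it if all outcomes are positive. This costs $o(\mathcal H)$ tests and keeps every bucket containing a defective. In expectation, at most $LK2^{-L}$ other buckets are kept and $\mathcal O(K/L)$ defectives share a bucket.

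*Coding.* Group the kept buckets into teams of $N$, ignoring any remainder. Label the items of each bucket with $\lceil\log(n/K)\rceil$ bits. To simulate a channel use, pool the required references with all items whose label, viewed as the message of their bucket, calls for input $1$. The simulation is exact when each bucket of the team holds one defective. By Markov's inequality, there is a sequence $\eta\to0$ such that, with high probability, $(1+o(1))\mathcal H/R$ tests produce a list differing from $D$ in at most $\eta K$ items.

*Correction.* Divide the list into batches of size $v=\min\{u,\lfloor\eta^{-1/2}\rfloor\}$, the last possibly smaller. Pad each batch to $u$ items with references and test it $\lceil2\log K\rceil$ times. Discard it if any outcome is negative. Correct batches survive, and each incorrect batch survives with probability at most $K^{-2}$. At most $(v+1)\eta K=o(K)$ defectives are now missing, and we find them by noisy binary search.

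The total is $(1+o(1))\mathcal H/R+\mathcal O(K\log K/u)$ tests with high probability, and we abort if this budget is exceeded. This proves the first claim. For the second, use one sender and offset $u-1$. The resulting Z-channel has capacity $Z$ and does not depend on the thresholds. ■

A *frame* is a fixed protocol of $m$ channel uses. The inputs of sender $i$ depend on a symbol $V_i$ from a finite alphabet and on earlier outputs of the frame. Repeated frames form a memoryless multiple-access channel with output $Y^m$. We use two standard facts about random codebooks [19, Chs. 3–4].

- For independent symbols, rates $R_i$ per frame are decodable if $\sum_{i\in\mathcal A}R_i<I(V_{\mathcal A};Y^m\mid V_{\mathcal A^c})$ for all nonempty $\mathcal A$. In particular, $C^*\ge I(V;Y^m)/m$.
- Consider a typical $X$-sequence and an independent codebook for $B$. With high probability, the codebook contains a jointly typical word if its rate exceeds $I(B;X)$ (*covering*), and contains none if its rate is below $I(B;X)$ (*packing*).

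### B. Gap-Crossing Algorithm for Wide Gaps

One sender, the *dealer*, will tell the others when to cross the gap. The next lemma delivers these instructions through tests that still carry other data at the full rate $Z$.

**Lemma 3.** *For every $\epsilon>0$ there is an integer $Q$ such that the following holds whenever $d\ge Q+3$. The dealer can deliver any $b$-bit string $\sigma$ to $Q$ other senders in $T\le(1+\epsilon)Qb/Z$ uses. These uses also carry $(Z-o(1))T$ fresh message bits, which the receiver can decode once it knows $\sigma$. The errors vanish uniformly as $b\to\infty$.*

*Proof:* Fix a large $m$ and let $N=Q+1=m^24^m$. The dealer and the $Q$ recipients hold independent fair bits $X_1,\dots,X_N$, with sum $\Sigma$. One further sender holds $U$, uniform on $[0,1)$.

At step $j\le m$, choose $\theta$ so that $\Pr[\Sigma+U\ge\theta\mid Y^{j-1}]=3/5$. The inputs are the bits $X_i$ and $\mathbf 1[U\ge\theta-\lfloor\theta\rfloor]$, and the offset is $u-1-\lfloor\theta\rfloor$. The count is never low, and it is high exactly when $\Sigma+U\ge\theta$. By (3),
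$$I(X,U;Y^m)=mZ .$$

Fewer than $2^m$ values of $\theta$ occur over all histories, so $U$ can be replaced by a finite symbol. It affects the outputs only when $\Sigma$ is one of the values $\lfloor\theta\rfloor$. Thus $I(U;Y^m\mid X)\le m2^m/\sqrt N=1$, and $J:=I(X;Y^m)\ge mZ-1$. Using $h(x)\ge4x(1-x)$, we also get
$$J_1:=I(X_1;Y^m)\le I(X_1;\Sigma)=1-\mathbb E\,h(\Sigma/N)\le1/N .$$

Let $\Phi(a)=I(X_{\mathcal A};Y^m\mid X_{\mathcal A^c})$ for $|\mathcal A|=a$. By symmetry and independence, $\Phi$ is concave. Moreover, $\Phi(0)=0$, $\Phi(Q)=J-J_1$ and $\Phi(N)=J$. Hence $\rho=(J-J_1)/Q$ satisfies $a\rho\le\Phi(a)$ for all $a\le Q$.

Give the $N$ senders random codebooks of rate just below $\rho$. The dealer's index consists of $\sigma$, at rate just below $\rho-J_1$, and a fresh message at rate just below $J_1$. The other indices are fresh messages. The holder of $U$ sends a fresh message at rate just below $mZ-J$.

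Each recipient knows its own index. It can therefore decode the other $Q$ indices, treating $U$ as noise. Given $\sigma$, the receiver faces total rate below $Q\rho+J_1=J$, and the constraints for proper subsets also hold. It decodes all $N$ indices and then the message carried by $U$.

The fresh rate approaches $mZ$ per frame. The rate of $\sigma$ approaches $(J-NJ_1)/Q\ge(mZ-2)/Q$, which suffices for large $m$. ■

**Lemma 4.** *As $\Delta\to\infty$, uniformly in $\ell$ and $u$, we have $C^*\ge Z+(1-o(1))Z\ln\Delta/\Delta$.*

*Proof:* Fix $\epsilon$ and $Q$ as in Lemma 3, and let $\Delta$ be large. A frame consists of $r=\lceil16\ln\Delta\rceil$ tests with offset zero. It has a *mode* $s\sim\mathrm{Bern}(p)$, where $p=\ln^2\Delta/\Delta$. Mode $0$ operates at the upper threshold and mode $1$ at the lower one.

*The frame.* There are $M$ groups of $Q$ senders. All members of group $i$ input the same bit $B_i$ throughout the frame. For numbers $x_0,x_1,W$ specified below, let $\nu$ be the product law $\mathrm{Bern}(x_0/(QM))^{\otimes M}$. Given $s$, draw $B$ from $\nu$ conditioned on
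$$\Omega_s=\Big\{B:\ x_s-W<Q\sum_iB_i\le x_s\Big\}.$$
Each test also receives *carrier* inputs, generated from fresh symbols independent of $(s,B)$. We distinguish two cases.

(i) Suppose $u\le\Delta^7$. Take $x_0=u-1$, $x_1=\ell$ and $W=Q$. One extra group is told $s$. It supplies the remainder of $x_s$ modulo $Q$, so the groups contribute exactly $x_s$. The dealer is the carrier. It holds a uniform symbol in $\{1,\dots,5\}$ and inputs $1$ if the symbol is at most $3-s$.

(ii) Suppose $u>\Delta^7$. Use $N_c=\lfloor u/\Delta\rfloor$ carriers sending fair bits, with sum $F$. Choose integers $\theta_0,\theta_1=N_c/2+\mathcal O(\sqrt{N_c})$ with
$$\Pr[F\ge\theta_s]=(3-s)/5+\mathcal O(N_c^{-1/2}).$$
Take $x_0=u-\theta_0$, $x_1=\ell+1-\theta_1$ and $W=\sqrt u/\Delta^3\ge Q$.

Given $(s,B)$, the tests are i.i.d. Up to errors $\mathcal O(\Delta^{-2})$, the probabilities of (low, gap, high) are
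$$(0,\tfrac25,\tfrac35)\ \text{ if }s=0,\qquad(\tfrac35,\tfrac25,0)\ \text{ if }s=1.\tag{4}$$
In case (i) this is exact. In case (ii), the window changes the probabilities by $\mathcal O(W/\sqrt{N_c})$. The far threshold is reached with probability $\mathcal O(N_c/d^2)$, by Chebyshev's inequality. Both errors are $\mathcal O(\Delta^{-2})$ by (2).

*Information in a frame.* By (3) and (4), the carriers convey at least $r(Z-\mathcal O(\Delta^{-2}))$ bits given $(s,B)$. A majority vote on the outputs determines $s$ with error at most $e^{-r/8}\le\Delta^{-2}$. Fano's inequality gives $I(s;Y^r)\ge h(p)-h(\Delta^{-2})$. The sum $I_0$ of these two contributions satisfies
$$I_0\ge rZ+(1-o(1))\,p\log\Delta .\tag{5}$$

*Length of the instructions.* For $M$ large enough, the Poisson limit and Stirling's formula give
$$\nu(\Omega_s)\ge\frac{\lfloor W/Q\rfloor}{2e\sqrt u}\exp\Big(-\frac{\phi((x_s-W)^+,x_0)}Q\Big).$$
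The prefactor is $\Delta^{-\mathcal O(1)}$ in both cases. For $s=0$, the value of $\phi$ is $o(1)$. For $s=1$ in case (i), it is at most $\Delta+Q(1+\ln u)$. In case (ii) we have $x_0-x_1+W\sim d$ and $x_1-W\sim u$, so it is at most $(1+o(1))d^2/(2u)$. Both bounds are at most $(1+o(1))\Delta$.

Put $R_i=I(B_i;s,B_1,\dots,B_{i-1})$. Since $\nu$ is a product law, $\sum_iH(B_i)\le\mathbb E[-\log\nu(B)]$. Therefore
$$\sum_iR_i=\sum_iH(B_i)-H(B\mid s)\le\mathbb E[-\log\nu(\Omega_s)]\le(1+o(1))\frac{p\Delta\log e}{Q}.\tag{6}$$

*The code.* Let the number of frames tend to infinity, with an arbitrarily small slack in every rate. The dealer encodes a message into a random mode sequence at rate $I(s;Y^r)$. For $i=1,\dots,M$, it uses covering to select a $B_i$-sequence from a public codebook of rate $R_i$, jointly typical with the sequences already chosen. It delivers the index to group $i$ by Lemma 3. In case (i), it also delivers the mode sequence to the extra group. The frames are then run, with the carriers using independent random codebooks.

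All transmitted sequences and outputs are jointly typical with high probability. By packing, the receiver decodes the dealer's message. It recomputes the indices and the $B_i$-sequences, and then decodes the carriers successively at the rates given by the chain rule. This yields $I_0$ bits per frame. Knowing the instructions, it finally decodes the fresh messages of Lemma 3.

By (6), the number of uses spent on instructions per frame is
$$T_0\le(1+\epsilon+o(1))\,p\Delta\log e/Z .$$
Since $r=o(p\Delta)$, inequality (5) gives
$$C^*\ge\frac{I_0+ZT_0}{r+T_0}=Z+\frac{I_0-rZ}{r+T_0}\ge Z+\frac{Z\ln\Delta}{(1+\epsilon+o(1))\Delta}.$$
As $\epsilon$ was arbitrary, the lemma follows. ■

### C. Gap-Avoiding Algorithm for Narrow Gaps

If the receiver knows a count modulo a number that is at least $d$, it can shift the gap between two consecutive possible values.

**Example 1.** Let $(\ell,u)=(3,5)$, and suppose three bits $x_1,x_2,x_3$ are known to have odd sum. With offset $2$, the count is $3$ or $5$, so the test is noiseless. The inputs $x_1,x_2,1-x_3$ have even sum, and offset $3$ makes this test noiseless too. One parity thus protects several different tests.

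In general, we need many almost independent tests whose residues follow from a few measurements. Let $N$ be large, with $N+1$ a power of two. Split the senders $1,\dots,N$ into blocks $\{2^s,\dots,2^{s+1}-1\}$. Put $\Lambda=c_1\ln N$ for a large absolute constant $c_1$, and let $\kappa=2\lceil10\Lambda\rceil$.

Choose vectors $v(i,w)\in\mathbb F_2^k$ for $i,w\in[N]$ as follows. Different blocks use disjoint sets of coordinates, and within a block any $\kappa$ or fewer of the vectors are linearly independent. A greedy choice gives $k=\mathcal O(\log^3N)$. For $z\in\mathbb F_2^k$ and $\mathbf w\in[N]^N$, define
$$\Sigma_z(\mathbf w)=\sum_i(-1)^{\langle z,v(i,w_i)\rangle},\qquad f_z(\mathbf w)=\operatorname{sgn}\Sigma_z(\mathbf w).$$

**Lemma 5.** *There is an absolute constant $c_0\ge2$ such that, if $\mathbf w,\mathbf w'$ agree in $a$ positions and $z$ is uniform, then $\mathbb E[f_z(\mathbf w)f_z(\mathbf w')]\le c_0(a+1)/N$.*

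*Proof:* We may assume $a\le N/2$. Write $\Sigma,\Sigma'$ for the two sums. Their $2N-a$ distinct sign variables are independent across blocks and $\kappa$-wise independent within each block. Let $\widetilde{\mathbb E}$ denote expectation when they are fully independent. We first show that
$$\big|\mathbb E e^{\mathrm i(\xi\Sigma+\xi'\Sigma')}-\widetilde{\mathbb E}e^{\mathrm i(\xi\Sigma+\xi'\Sigma')}\big|\le N^{-3}\quad\text{if }\min\{|\xi|,|\xi'|\}\le(a+1)^{-1/2}.\tag{7}$$

By symmetry, take $|\xi'|\le(a+1)^{-1/2}$. Since $\Sigma$ is odd, we may take $|\xi|\le\pi/2$. Put $\lambda_s=2^s(\xi^2+\xi'^2)$. If block $s$ has $a_s$ agreements, its contribution to $\xi\Sigma+\xi'\Sigma'$ has variance $\sigma_s^2=\lambda_s+2a_s\xi\xi'$. Because $|2a_s\xi\xi'|\le\min\{\lambda_s,\ a_s\xi^2/2+2\}$,
$$\lambda_s/2-2\le\sigma_s^2\le2\lambda_s .$$

Both expectations in (7) factor over blocks. Suppose $\lambda_s\le\Lambda$. Taylor's theorem and the Gaussian bound on moments of sums of independent signs show that the two factors for block $s$ differ by at most
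$$2(\sigma_s^2/2)^{\kappa/2}/(\kappa/2)!\le N^{-4}.$$
If every block has $\lambda_s\le\Lambda$, this proves (7).

Otherwise, since $\lambda_0<4$, some block has $\Lambda/2<\lambda_s\le\Lambda$. Its coefficients lie in $[-2.6,2.6]$, where $|\cos x|\le e^{-cx^2}$ for an absolute $c>0$. Its fully independent factor is thus at most $e^{-c(\Lambda/4-2)}\le N^{-4}$ in modulus. Both products are then at most $2N^{-4}$ in modulus, and (7) follows again.

Next, let $\psi$ be the square wave of period $4N$ that equals $\operatorname{sgn}x$ for $0<|x|<2N$. Selberg's theorem [20, Ch. 1] bounds the indicator of an arc above and below by trigonometric polynomials of degree $L$, whose means differ by $2/(L+1)$. Take $L=\lfloor2N/(\pi\sqrt{a+1})\rfloor$. We obtain trigonometric polynomials $P,G$ of period $4N$, with frequencies at most $(a+1)^{-1/2}$ in absolute value, such that
$$|\psi-P|\le G,\qquad\sum_{x=1}^{4N}G(x)\le4\pi\sqrt{a+1}.$$
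Define
$$\Psi(x,x')=\psi(x)P(x')+P(x)\psi(x')-P(x)P(x')+G(x)G(x').$$
Then $0\le\Psi(x,x')-\psi(x)\psi(x')\le2G(x)G(x')$. The Fourier expansion of $\Psi$ on $\mathbb Z_{4N}^2$ has $\mathcal O(N^2)$ terms with bounded coefficients, and (7) applies to each term. Hence
$$\mathbb E[\psi(\Sigma)\psi(\Sigma')]\le\widetilde{\mathbb E}[\psi(\Sigma)\psi(\Sigma')]+2\widetilde{\mathbb E}[G(\Sigma)G(\Sigma')]+\mathcal O(1/N).$$

The first term is the Fourier weight of the majority function on nonempty subsets of the $a$ common positions. By symmetry it is at most $a/N$. For the second term, condition on the common signs. The two sums become independent, with point probabilities at most $(N-a)^{-1/2}$. This term is therefore $\mathcal O((a+1)/N)$. ■

**Lemma 6.** *For large $u$ and $2\le d\le\sqrt u$, we have $C^*\ge1-(\log u)^{\mathcal O(\log d)}/u$.*

*Proof:* Take the largest $N\le\ell$ with $N+1$ a power of two, so that $N=\Theta(u)$. Give the senders independent uniform symbols $w_i\in[N]$. Let $m=\lfloor N/c_0\rfloor$, choose $z_1,\dots,z_m$ independently and uniformly, and put $\mathbf f=(f_{z_1},\dots,f_{z_m})$.

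Two independent symbol vectors agree in $a\sim\mathrm{Bin}(N,1/N)$ positions. By Lemma 5,
$$\Pr[\mathbf f(\mathbf w)=\mathbf f(\mathbf w')]\le2^{-m}\,\mathbb E\Big(1+\frac{c_0(a+1)}N\Big)^m\le2^{-m}\,\mathbb Ee^{a+1}\le2^{-m}e^e .$$
Shannon entropy is at least collision entropy, so some fixed $z_1,\dots,z_m$ give $H(\mathbf f(\mathbf w))\ge m-4$.

We now build a frame that evaluates $\mathbf f$. Let $g=\lceil\log d\rceil$. Let $n_z$ count the senders with $\langle z,v(i,w_i)\rangle=1$. For $\mathcal A\subseteq[k]$, let $n_{\mathcal A}$ count those whose vector equals $1$ throughout $\mathcal A$. Expanding parity as an integer polynomial gives
$$n_z=\sum_{\emptyset\ne\mathcal A\subseteq\operatorname{supp}z}(-2)^{|\mathcal A|-1}n_{\mathcal A}.$$
Thus the at most $k^g$ numbers $n_{\mathcal A}$ with $1\le|\mathcal A|\le g$ determine every $n_z$ modulo $2^g$.

Find these numbers by binary search on the offset. As in [1, Lemma 1], repeat each comparison and multiply the outcomes. With $\mathcal O(\log(k^gN))$ repetitions, all answers are correct with probability at least $1-1/N$. This takes $m_0=(\log u)^{\mathcal O(g)}$ uses.

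For each $z=z_j$, let $x$ be the least integer that is at least $(N+1)/2$ and lies in the computed residue class of $n_z$. Note that $x\le u$. The senders input $\langle z,v(i,w_i)\rangle$, and the offset is $u-x$. If the residue is correct, the count is at least $u$ when $n_z\ge(N+1)/2$, and at most $u-2^g\le\ell$ otherwise. The outcome then reveals $f_z(\mathbf w)$.

By Fano's inequality, the frame has mutual information at least $m-6$. Hence $C^*\ge(m-6)/(m+m_0)$. ■

### D. Analysis

We now combine the algorithms with the converse bounds. Both theorems assume $K=\omega(1)$ and $K=\mathcal O(n^\beta)$ for a fixed $\beta<1$.

**Theorem 1 (wide gaps).**

*(a) Let the thresholds depend on $n$, with $u=o(K)$ and $\Delta\to\infty$. Then $(1+o(1))\log_{5/4}\binom nK$ adaptive tests suffice for vanishing error, and $(1-o(1))\log_{5/4}\binom nK$ are necessary.*

*(b) For thresholds that are fixed as $n\to\infty$,*
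$$C(\ell,u)=Z\Big(1+(1+o(1))\frac{\ln\Delta}{\Delta}\Big),\qquad C_{\rm na}(\ell,u)\le Z+2e^{-\Delta/8},$$
*where $o(1)$ tends to zero as $\Delta\to\infty$, uniformly in $\ell$ and $u$.*

*Proof:* Achievability follows from Lemmas 2 and 4, since $1/u\le1/\Delta$.

For the converse, fix the algorithm's randomness at a value minimizing its error, and pad it to exactly $t$ tests. Write $o_n(1)$ for terms that vanish as $n\to\infty$. Form $A\subseteq D$ by keeping each defective independently with probability $\alpha$. Given $A$, the set $D$ is uniform among the $K$-sets containing $A$. Therefore
$$H(D\mid A)=\mathbb E\log\binom{n-|A|}{K-|A|}\ge(1-\alpha)K\log\frac nK=(1-\alpha-o_n(1))\mathcal H .\tag{8}$$

Let $S_j$ and $S_j'$ count the members of $D$ and of $A$ in pool $j$. Given $Y^{j-1}$, this pool is fixed. Given $D$, the sample $A$ is independent of all outcomes. Lemma 1 thus applies conditionally on $Y^{j-1}$. Moreover, by (8),
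$$\sum_jI(S_j';Y_j\mid Y^{j-1})\le I(A;Y^t)\le I(A;D)\le(\alpha+o_n(1))\mathcal H .$$
Together with Fano's inequality, this gives
$$\begin{aligned}(1-o_n(1))\mathcal H\le I(D;Y^t)&=\sum_jI(S_j;Y_j\mid Y^{j-1})\\&\le t(Z+2/\Delta)+(1+\zeta)(\alpha+o_n(1))\mathcal H .\end{aligned}$$
Substituting $\alpha$ and $\zeta$ from Lemma 1 proves both adaptive converses.

For a non-adaptive design, $I(D;Y^t)\le\sum_jI(S_j;Y_j)$, and each $S_j$ is hypergeometric. Comparing its mean with $(\ell+u)/2$ shows that either the low or the high probability is at most $e^{-d^2/(8u)}\le e^{-\Delta/8}$. Now (3) gives the bound on $C_{\rm na}$. ■

**Theorem 2 (narrow gaps).** *There are an absolute constant $c$ and a number $u_0(\beta)$ such that, for fixed thresholds with $u\ge u_0$ and $2\le d\le\sqrt u$,*
$$\frac{u^{-d/(d-1)}}{10\log^3u}\le1-C(\ell,u)\le\frac{(\log u)^{c\log d}}u,\qquad1-C_{\rm na}(\ell,u)\ge\frac d{c\sqrt u}.$$
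*In particular, $1-C=u^{-1+o(1)}$ if $d\to\infty$ and $\log d=o(\log u/\log\log u)$.*

*Proof:* Lemmas 2 and 6 give the upper bound on $1-C$.

For the lower bound, put $\gamma=u^{-d/(d-1)}/\log^2u$. Suppose an algorithm achieves rate at least $1-\gamma/(10\log u)$, and make it deterministic as before. Let $\bar p$ be the expected fraction of its tests that fall in the gap. Each such test uses a fair coin, so $I(D;Y^t)\le t(1-\bar p)$. Hence $\bar p\le\gamma/(10\log u)+o_n(1)$.

Form $A$ with $\alpha=1-\gamma$, and predict $Y_j$ by $\mathbf 1[S_j'>\ell]$. The prediction is correct for a low count. For a high count, it fails with probability at most $\binom ud\gamma^d\le\gamma/\log^2u$. For large $u$ and $n$, the average prediction error is thus at most $\gamma/(9\log u)$. By (8), Fano's inequality and the concavity of $h$,
$$(\gamma-o_n(1))\mathcal H\le I(D;Y^t\mid A)\le H(Y^t\mid A)\le t\,h\Big(\frac\gamma{9\log u}\Big)\le\frac{t\gamma}4 .$$
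The last step uses $\log(1/\gamma)\le(2+o(1))\log u$. The rate is therefore at most $1/4$, a contradiction.

Finally, consider a non-adaptive test whose count has mean $\mu$. If $|\mu-u|>4\sqrt u$, the tail bound gives $H(Y)\le h(e^{-4})<1/2$. Otherwise, the count is within total variation $o_n(1)$ of a Poisson variable with mean $\mu$. By Stirling's formula, each of the $d-1$ gap values then has probability $\Omega(u^{-1/2})$. In both cases $I(S;Y)\le1-\Omega(d/\sqrt u)$. Summing over the tests and applying Fano's inequality completes the proof. ■

## IV. Conclusion

In the sparse regime considered here, a random gap much wider than $\sqrt u$ costs a factor $1/\log_2(5/4)$ over the counting bound, even with unlimited adaptivity. For thresholds fixed as $n$ grows, the next term is a relative saving asymptotic to $\ln\Delta/\Delta$. A slowly growing gap costs only a fraction $u^{-1+o(1)}$ of the rate.

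Three questions remain open: the optimal rate when $\Delta$ is of order one, the exact exponent in Theorem 2 for constant $d$, and whether the refined rates can be reached with sub-linear running time.

## References

[1] A. Reisizadeh, P. Abdalla, and R. Pedarsani, "Sub-linear time stochastic threshold group testing via sparse-graph codes," in *IEEE Information Theory Workshop*, 2018.

[2] P. Damaschke, "Threshold group testing," in *General Theory of Information Transfer and Combinatorics*, Springer, 2006.

[3] C. L. Chan, S. Cai, M. Bakshi, S. Jaggi, and V. Saligrama, "Near-optimal stochastic threshold group testing," arXiv:1304.6027, 2013.

[4] X. Cheng, S. Jaggi, and Q. Zhou, "Generalized group testing," arXiv:2102.10256, 2021.

[5] T. Laarhoven, "Asymptotics of fingerprinting and group testing: Tight bounds from channel capacities," *IEEE Trans. Inf. Forensics Security*, 2015.

[6] R. van der Hofstad, N. Müller, and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353, 2026.

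[7] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden, and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127, 2026.

[8] T.-K. Tran, D. McMorrow, and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448, 2026.

[9] L. Baldassini, O. Johnson, and M. Aldridge, "The capacity of adaptive group testing," arXiv:1301.7023, 2013.

[10] J. Scarlett, "An efficient algorithm for capacity-approaching noisy adaptive group testing," arXiv:1911.02764, 2019.

[11] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[12] E. Sula, M. Gastpar, and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," arXiv:1811.09525, 2018.

[13] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, 1981.

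[14] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, 1963.

[15] H. N. Ward, "Weight polarization and divisibility," *Discrete Mathematics*, 1990.

[16] P. Gopalan, D. Kane, and R. Meka, "Pseudorandomness via the discrete Fourier transform," in *IEEE FOCS*, 2015.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[18] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, 1994.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.
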